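\documentclass{article}
\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tu}{\tilde{u}}

\title{Uniform strong equilibria and equilibrium conditions of arbitrary order for time-inconsistent control problems with higher-order moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

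\begin{document}
\maketitle

\begin{abstract}
Wang [arXiv:2508.10181] gave second- and third-order conditions under which a closed-loop Nash equilibrium control for a problem with higher-order moments is a strong equilibrium against constant spike deviations.
Uniformity of the deviation length in the deviation, and the cases where both orders vanish, were left open.
For a multidimensional problem satisfying regularity and growth conditions, whose Hamiltonian has a unique non-degenerate maximum, we reduce the gain of a deviation to a quadratic expression.
This gives conditions of arbitrary order for strong equilibria, and for uniformity over bounded sets of deviations.
They are sufficient in strict form and necessary in non-strict form.
For scalar linear controlled equations with analytic coefficients and a time-independent analytic penalty, we obtain a necessary and sufficient condition for a strong equilibrium:
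five orders always decide, and four do not.
For polynomial penalties we also characterize uniformity over all real deviations.
In the mean-variance-skewness-kurtosis problem with constant coefficients, uniformity exactly doubles the threshold.
For smooth time-dependent penalties, even the full power series of the gain does not decide whether an equilibrium is strong.
\end{abstract}

\section{Introduction}

Since \citet{Strotz}, a control problem that violates the dynamic programming principle has been viewed as a game among the successive selves of the decision maker.
In continuous time, each self may change the strategy on an interval of length $\eps$.
A closed-loop Nash equilibrium control (CNEC) is a feedback for which the resulting gain is at most $o(\eps)$; see \citet{EP} and \citet{BKM}.

A gain of order $o(\eps)$ may still be positive.
\citet{HZ} therefore introduced strong equilibria, for which the gain is non-positive for small $\eps$.
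\citet{HJ} studied this notion for diffusions by second-order expansions, and showed that it fails in several standard models if general feedback deviations are allowed.
See \citet{BWZ} for stopping problems and \citet{WCL} for monotone mean-variance preferences.
In these definitions the admissible range of $\eps$ for a control problem may depend on the deviation.
The equilibria of \citet{HP} use a common range, but tolerate a small gain.
\citet{Des} approximates a given smooth CNEC by equilibria of discrete-time games, which does not show that the CNEC itself is strong.

The closest work is \citet{Wang}.
It concerns the higher-order moment problem of \citet{WLBYW}, and calls a CNEC that is strong against constant deviations $\zeta$ a closed-loop strong equilibrium strategy (CSES).
Theorems 4.3 and 4.4 there give sufficient conditions of orders two and three, and Remark 4.6 there addresses necessity.
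These are applied to
\begin{equation}\label{eq:linear}
\left\{\begin{aligned}
&J(t,x,u)=\E[X_T]+\psi\big(t,\E[(X_T-\E X_T)^2],\ldots,\E[(X_T-\E X_T)^n]\big),\\
&dX_s=(A_sX_s+B_su_s+C_s)ds+(D_su_s+F_s)dW_s,\qquad X_t=x.
\end{aligned}\right.
\end{equation}
Two questions remain open in that paper.
Its Section 2 formulates a stronger notion, with one range of $\eps$ for all $\zeta$, but no criterion for it is obtained.
Its Section 4 ends by noting that orders beyond the third may be needed.

Our contributions address both questions.
\emph{For the general problem}, under Assumption \ref{ass} and the local bounds \eqref{eq:order}, Theorem \ref{thm:main} estimates the gain jointly in $\eps$ and $\zeta$, in any dimension.
For smooth data it yields one formula of arbitrary order (Theorem \ref{thm:all}), whose first two cases are the two expansions of \citet{Wang}.
It also yields criteria for uniformity over bounded sets of $\zeta$.
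The second-order condition already implies this uniformity, whereas the third-order condition must be strengthened by a factor of two (Theorem \ref{thm:ae}).
The starting point, subtracting the equations satisfied by the CNEC before expanding, is taken from \citet{Wang}.
Our polynomial growth assumptions replace the integrability assumptions used there.

\emph{For the problem \eqref{eq:linear}}, we find the exact additional condition for uniformity over all $\zeta\in\R$ (Theorem \ref{thm:lin}).
When the data are analytic and $\psi$ does not depend on $t$, Theorem \ref{thm:five} gives a necessary and sufficient condition for a CSES, with no borderline case left.
The reason is an exact identity: at almost every date, if the first five orders of the gain vanish, then the gain is zero for small $\eps$.
For polynomial $\psi$, the same theorem completely characterizes the uniform notion.
In the general problem our criteria leave an equality case, and Example \ref{ex:tie} shows that no power series criterion for a CSES can remove it.

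Section \ref{sec:model} states the problem and the definitions.
Section \ref{sec:cnec} refines the first-order expansion.
Section \ref{sec:cses} proves the general criteria, Section \ref{sec:lin} treats \eqref{eq:linear}, and Section \ref{sec:end} concludes.

\section{Model and problem formulation}\label{sec:model}

Let $T<\infty$ and let $W$ be a Brownian motion of any finite dimension.
For a measurable feedback $u:[0,T]\times\R^d\to\R^{d'}$, consider
\begin{equation*}
dX^{t,x,u}_s=b\big(s,X^{t,x,u}_s,u(s,X^{t,x,u}_s)\big)ds+\sigma\big(s,X^{t,x,u}_s,u(s,X^{t,x,u}_s)\big)dW_s,\qquad X^{t,x,u}_t=x,
\end{equation*}
and the objective function
\begin{equation*}
J(t,x,u):=\E\Big[\Phi\Big(t,x,X^{t,x,u}_T,\E\big[\vec\phi(X^{t,x,u}_T)\big]\Big)\Big].
\end{equation*}
Here $\vec\phi:\R^d\to\R^n$ is a vector of monomials.
In \citet{Wang}, all dimensions equal one and $\vec\phi(y)=(y,\ldots,y^n)$.
A feedback is admissible if, for every $(t,x)$, the equation has a unique strong solution and the random variables in $J$ are integrable.

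Fix an admissible $\tu$.
For $\zeta\in\R^{d'}$, let $\tu^{t,\eps,\zeta}$ equal $\zeta$ on $[t,t+\eps)$ and $\tu$ at other times.
We assume that these deviations are admissible.
The gain at $(t,x)\in[0,T)\times\R^d$ is
\begin{equation*}
\Delta(\eps,\zeta):=J(t,x,\tu^{t,\eps,\zeta})-J(t,x,\tu).
\end{equation*}
We say that a property holds \emph{along $\tu$} if it holds at $(t,X_t^{0,X_0,\tu})$ almost surely, for a.e.\ $t$.
Thus $\tu$ is a CNEC if, along $\tu$, $\limsup_{\eps\downarrow0}\Delta(\eps,\zeta)/\eps\le0$ for all $\zeta$.

\begin{definition}\label{def}
Consider the following property of a set $\cZ\subseteq\R^{d'}$:
there is $\epsilon>0$ such that $\Delta(\eps,\zeta)\le0$ for all $\eps\in(0,\epsilon)$ and $\zeta\in\cZ$.
At $(t,x)$, the feedback $\tu$ is
\begin{itemize}
\item strong, if every singleton has this property;
\item locally uniformly strong, if every bounded set has it;
\item uniformly strong, if $\R^{d'}$ has it.
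\end{itemize}
It is a CSES, a locally uniform CSES or a uniform CSES if the respective statement holds along $\tu$.
\end{definition}

The CSES is Definition 2.4 of \citet{Wang}, and the uniform CSES is the stronger notion displayed after that definition.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and
\begin{equation*}
\cD_\zeta f(s,y):=f_s+f_y\,b(s,y,\zeta)+\tfrac12\operatorname{tr}\big(f_{yy}\,\sigma\sigma^\top(s,y,\zeta)\big),
\qquad \cQ_r:=[t,t+r^2]\times\{|y-x|\le r\}.
\end{equation*}
The operator acts componentwise.
The symbol $O(\eps^\infty)$ means $O(\eps^j)$ for every $j$.
The constant $C$ may depend on $(t,x)$ and may change from line to line.

\section{Characterization of CNEC revisited}\label{sec:cnec}

Fix $(t,x)$ and set $u_0:=\tu(t,x)$.
Define
\begin{equation*}
\vec m(s,y):=\E[\vec\phi(X_T^{s,y,\tu})],\qquad
U^{\vec z}(s,y):=\E[\Phi(t,x,X_T^{s,y,\tu},\vec z)],\qquad \vec z_0:=\vec m(t,x).
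\end{equation*}
The linearized continuation value of the self at $(t,x)$, and her Hamiltonian, are
\begin{equation*}
\mathcal V:=U^{\vec z_0}+\vec\lambda\cdot\vec m,\qquad
H(s,y,u):=\mathcal V_y\,b(s,y,u)+\tfrac12\operatorname{tr}\big(\mathcal V_{yy}\,\sigma\sigma^\top(s,y,u)\big),
\end{equation*}
where $\vec\lambda:=\partial_{\vec z}U^{\vec z}(t,x)|_{\vec z=\vec z_0}$.
They are well defined under the following assumption.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The functions $\tu,b,\sigma$ and the first two $u$-derivatives of $b,\sigma$ are continuous.
Moreover, $b,\sigma$ are Lipschitz in the state, uniformly in time and for $u$ in bounded sets.
\item[(ii)] The map $\vec z\mapsto U^{\vec z}(t,x)$ is $C^2$ near $\vec z_0$.
On some strip $[t,t+\eps_0]\times\R^d$, and for all $\vec z$ near $\vec z_0$, the functions $\vec m$ and $U^{\vec z}$ are $C^{1,2}$ solutions of $\cD_{\tu(s,y)}f(s,y)=0$.
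With $\|f\|:=|f|+|f_s|+|f_y|+|f_{yy}|$, they satisfy, for some $N$,
\begin{equation*}
\|\vec m\|+\|U^{\vec z_0}\|\le C(1+|y|)^N,\qquad \|U^{\vec z}-U^{\vec z_0}\|\le C|\vec z-\vec z_0|(1+|y|)^N.
\end{equation*}
\item[(iii)] The point $u_0$ is the unique maximizer of $H(t,x,\cdot)$, and $h:=-H_{uu}(t,x,u_0)$ is positive definite.
\end{enumerate}
\end{assumption}

Part (iii) follows from the derivative conditions (15) and (16) of \citet{Wang}.

Let $\zeta$ range over a bounded set.
Write $X:=X^{t,x,\zeta}$ and $Y:=X^{t,x,u_0}$ for the states under constant controls, and put
\begin{equation*}
\varrho:=\sqrt\eps+\sup_{t\le s\le t+\eps}\big(|X_s-x|+|Y_s-x|\big),\qquad
\cE[Z]:=\frac1\eps\,\E\bigg[1_{\{\varrho\le\eps^{1/4}\}}\int_t^{t+\eps}Z_s\,ds\bigg].
\end{equation*}
The standard moment bounds for Lipschitz equations and Markov's inequality give, uniformly in $\zeta$,
\begin{equation}\label{eq:mom}
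\E[\varrho^j]=O(\eps^{j/2})\quad(j\ge0),\qquad \mathbb P(\varrho>\eps^{1/4})=O(\eps^\infty).
\end{equation}
The next lemma bounds the effect of the nonlinearity in the moments by the squared distance between $\zeta$ and $\tu$.

\begin{lemma}\label{lem:lin}
Under Assumption \ref{ass}, let $w_s:=\zeta-\tu(s,X_s)$.
Then, uniformly for bounded $\zeta$,
\begin{equation*}
\frac{\Delta(\eps,\zeta)}\eps=\cE\big[H(s,X_s,\zeta)-H(s,X_s,\tu(s,X_s))\big]+O(\eps)\,\cE[|w|^2]+O(\eps^\infty).
\end{equation*}
In particular, uniformly for bounded $\zeta$,
\begin{equation}\label{eq:first}
\Delta(\eps,\zeta)/\eps\to H(t,x,\zeta)-H(t,x,u_0).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathcal If:=\E[f(t+\eps,X_{t+\eps})]-f(t,x)$ and $\vec z:=\vec z_0+\mathcal I\vec m$.
The Markov property gives $J(t,x,\tu^{t,\eps,\zeta})=\E[U^{\vec z}(t+\eps,X_{t+\eps})]$.
Hence
\begin{equation}\label{eq:split}
\Delta=\mathcal I\mathcal V+\big(U^{\vec z}(t,x)-U^{\vec z_0}(t,x)-\vec\lambda\cdot(\vec z-\vec z_0)\big)+\mathcal I(U^{\vec z}-U^{\vec z_0}).
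\end{equation}
Suppose that $\cD_{\tu}f=0$ and $\|f\|\le M(1+|y|)^N$.
By It\^o's rule and \eqref{eq:mom},
\begin{equation*}
\mathcal If=\eps\,\cE\big[(\cD_\zeta f-\cD_{\tu}f)(s,X_s)\big]+M\,O(\eps^\infty).
\end{equation*}
For $f=\mathcal V$ this is the main term.
Since $b$ and $\sigma\sigma^\top$ are Lipschitz in $u$ on compact sets, it also gives $|\mathcal If|\le CMR$, where $R=\eps\,\cE[|w|]+O(\eps^\infty)$.
Taking $f=\vec m$ yields $|\vec z-\vec z_0|\le CR\to0$.
The second term of \eqref{eq:split} is therefore $O(R^2)$.
So is the third, since we may take $M=C|\vec z-\vec z_0|$.
Finally, $R^2\le2\eps^2\cE[|w|^2]+O(\eps^\infty)$.
The limit \eqref{eq:first} follows by continuity.
\end{proof}

\section{Characterization of CSES}\label{sec:cses}

Assumption \ref{ass} is in force throughout this section.
Write $\cD:=\cD_{u_0}$ and $\sigma_0:=\sigma(t,x,u_0)$.
Define
\begin{equation*}
p(s,y):=h^{1/2}\big(\tu(s,y)-u_0\big),\qquad q(s,y):=h^{-1/2}H_u\big(s,y,\tu(s,y)\big),\qquad \delta:=h^{1/2}(\zeta-u_0).
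\end{equation*}
Both $p$ and $q$ are continuous and vanish at $(t,x)$.
The function $p$ measures how the equilibrium action moves.
The function $q$ measures how the self at $(t,x)$ would like to correct it.
For continuous $f$, let
\begin{equation*}
\bar f(s):=\E\big[f(s,Y_s)1_{\{|Y_s-x|\le1\}}\big],\qquad [f]_\eps:=\frac1\eps\int_t^{t+\eps}\bar f(s)\,ds.
\end{equation*}
These averages are computed by the following standard rules.
Part (ii) is a localized form of \citet[Lemma 4.1]{Wang}.

\begin{lemma}\label{lem:avg}
\begin{enumerate}
\item[(i)] Suppose that $f(s,y)=f_j(s-t,y-x)+o(r^j)$ uniformly on $\cQ_r$, where $f_j$ is a polynomial with $f_j(r^2s,ry)=r^jf_j(s,y)$. Then
\begin{equation*}
[f]_\eps=\eps^{j/2}\int_0^1\E[f_j(r,\sigma_0W_r)]\,dr+o(\eps^{j/2}).
\end{equation*}
\item[(ii)] If $f$, $b(\cdot,\cdot,u_0)$ and $\sigma(\cdot,\cdot,u_0)$ are smooth near $(t,x)$, then for every $N$,
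\begin{equation*}
\bar f(t+r)=\sum_{j=0}^N\frac{r^j}{j!}\cD^jf(t,x)+o(r^N).
\end{equation*}
For $N=1$ it suffices that $f\in C^{1,2}$ near $(t,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:mom}, the remainder contributes $o(\eps^{j/2})$, and the indicator can be removed from the polynomial part.
The Burkholder--Davis--Gundy inequality shows that $\eps^{-1/2}\sup_{t\le s\le t+\eps}|Y_s-x-\sigma_0(W_s-W_t)|$ tends to zero in all moments.
Brownian scaling gives the claim.

(ii) By \eqref{eq:mom}, multiplying $f$ by a smooth cut-off equal to one near $x$ changes $\bar f(t+r)$ by $O(r^\infty)$.
Apply It\^o's rule $N$ times to the product.
\end{proof}

Let $a\ge1$.
We consider the following bounds, for all small $r$ and all $(s,y),(s,y')\in\cQ_r$:
\begin{equation}\label{eq:order}
|p(s,y)|\le Cr^a,\quad |p(s,y)-p(s,y')|\le Cr^{a-1}|y-y'|,\quad |q(s,y)-q(s,y')|\le C|y-y'|.
\end{equation}
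For smooth $p,q$ and an integer $a$, they say that $\partial_s^i\partial_y^\alpha\tu(t,x)=0$ whenever $0<2i+|\alpha|<a$.
In that case $a=1$ is always allowed, and $a=2$ means $\tu_x(t,x)=0$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} and \eqref{eq:order} hold. Set
\begin{equation*}
\Gamma_\eps:=\big[\,|q|^2-|p+q|^2\,\big]_\eps,\qquad N_\eps:=[p+q]_\eps.
\end{equation*}
Then, as $(\eps,\delta)\to(0,0)$,
\begin{equation}\label{eq:joint}
\frac2\eps\Delta(\eps,\zeta)=\Gamma_\eps+2\delta\cdot N_\eps-|\delta|^2+o(\eps^a+|\delta|^2).
\end{equation}
For every bounded neighborhood $\cZ$ of $u_0$,
\begin{equation}\label{eq:sup}
\frac2\eps\sup_{\zeta\in\cZ}\Delta(\eps,\zeta)=\Gamma_\eps+|N_\eps|^2+o(\eps^a+|N_\eps|^2).
\end{equation}
Consequently, with
\begin{equation*}
I:=\limsup_{\eps\downarrow0}\frac{\Gamma_\eps}{\eps^a},\qquad
I^*:=\limsup_{\eps\downarrow0}\frac{\Gamma_\eps+|N_\eps|^2}{\eps^a+|N_\eps|^2},
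\end{equation*}
$\tu$ is strong at $(t,x)$ if $I<0$, and only if $I\le0$.
It is locally uniformly strong at $(t,x)$ if $I^*<0$, and only if $I^*\le0$.
\end{theorem}

\begin{proof}
We work on $\{\varrho\le\eps^{1/4}\}$, where $(s,X_s)$ and $(s,Y_s)$ lie in $\cQ_\varrho$.
Each $o(1)$ below is bounded by a deterministic quantity that tends to zero as $(\eps,\delta)\to(0,0)$.
Put
\begin{equation*}
f_\delta:=2q\cdot(\delta-p)-|\delta-p|^2=|q|^2-|p+q-\delta|^2.
\end{equation*}
We have $h^{1/2}w_s=\delta-p(s,X_s)$.
Taylor's formula at $\tu(s,X_s)$ and the continuity of $H_{uu}$ give
\begin{equation*}
2\big(H(s,X_s,\zeta)-H(s,X_s,\tu(s,X_s))\big)=f_\delta(s,X_s)+o(1)|w_s|^2.
\end{equation*}
By \eqref{eq:mom} and \eqref{eq:order}, $\cE[|w|^2]\le C(|\delta|^2+\eps^a)$.
Lemma \ref{lem:lin} thus yields
\begin{equation}\label{eq:step}
\frac2\eps\Delta(\eps,\zeta)=\cE[f_\delta(s,X_s)]+o(\eps^a+|\delta|^2).
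\end{equation}

Next we replace $X$ by $Y$.
Let $\vartheta$ be the exit time of $Y$ from the unit ball around $x$.
Before $\vartheta$, the coefficients of the two equations differ by at most $C(|X_s-Y_s|+|\delta|)$.
Gronwall's inequality gives $\E[|X_{s\wedge\vartheta}-Y_{s\wedge\vartheta}|^2]\le C|\delta|^2\eps$ for $s\le t+\eps$.
Hence $\cE[|X-Y|^2]\le C|\delta|^2\eps$.
By \eqref{eq:order}, the Lipschitz constant of $f_\delta$ in $y$ on $\cQ_\varrho$ is at most
\begin{equation*}
C(|\delta|+\varrho^a)+C\Big(\sup_{\cQ_\varrho}|q|+|\delta|+\varrho^a\Big)\varrho^{a-1}\le C|\delta|+o(1)\varrho^{a-1}.
\end{equation*}
The Cauchy--Schwarz inequality and \eqref{eq:mom} now give
\begin{equation*}
\cE\big[|f_\delta(s,X_s)-f_\delta(s,Y_s)|\big]\le C\sqrt\eps\,|\delta|^2+o(1)|\delta|\eps^{a/2}=o(\eps^a+|\delta|^2).
\end{equation*}
Also, $\cE[f_\delta(s,Y_s)]=\Gamma_\eps+2\delta\cdot N_\eps-|\delta|^2+O(\eps^\infty)$ by \eqref{eq:mom}.
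Together with \eqref{eq:step}, this proves \eqref{eq:joint}.

Fix $\eta\in(0,1)$.
Choose $r>0$ such that the error in \eqref{eq:joint} is at most $\eta(\eps^a+|\delta|^2)$ in absolute value for $\eps,|\delta|\le r$.
On $\{|\delta|\le r\}$, completing the square gives
\begin{equation*}
\frac2\eps\Delta\le\Gamma_\eps+\frac{|N_\eps|^2}{1-\eta}+\eta\eps^a.
\end{equation*}
Since $N_\eps\to0$, we may take $\delta=N_\eps$.
This gives $\frac2\eps\Delta\ge\Gamma_\eps+(1-\eta)|N_\eps|^2-\eta\eps^a$, and the right-hand side tends to zero.
For $\zeta\in\cZ$ with $|\delta|>r$, \eqref{eq:first} and Assumption \ref{ass}(iii) bound $\Delta/\eps$ above by a negative constant for small $\eps$.
These $\zeta$ do not affect the supremum.
As $\eta$ is arbitrary, \eqref{eq:sup} follows.

By \eqref{eq:first}, only $\zeta=u_0$ matters for the strong property.
The two criteria follow from \eqref{eq:joint} with $\delta=0$ and from \eqref{eq:sup}.
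\end{proof}

For smooth data, the averages can be replaced by derivatives at $(t,x)$.

\begin{theorem}\label{thm:all}
Suppose that Assumption \ref{ass} holds, that $b,\sigma,p,q$ are smooth near the point considered, and that \eqref{eq:order} holds with an integer $a$. Then
\begin{equation}\label{eq:all}
\Delta(\eps,u_0)=\sum_{j=1}^a\frac{\eps^{j+1}}{2(j+1)!}\,\cD^j\big(|q|^2-|p+q|^2\big)(t,x)+o(\eps^{a+1}).
\end{equation}
If the sum has a non-zero coefficient, then $\tu$ is strong at $(t,x)$ if and only if the first such coefficient is negative.
If $i$ is the least integer with $\cD^i(p+q)(t,x)\ne0$, then for every bounded neighborhood $\cZ$ of $u_0$,
\begin{equation*}
\sup_{\zeta\in\cZ}\Delta(\eps,\zeta)=\Delta(\eps,u_0)+\frac{\eps^{2i+1}}2\bigg|\frac{\cD^i(p+q)(t,x)}{(i+1)!}\bigg|^2+o(\eps^{a+1}+\eps^{2i+1}).
\end{equation*}
If there is no such $i$, the terms containing $i$ are omitted.
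\end{theorem}

\begin{proof}
Integrate Lemma \ref{lem:avg}(ii) in $r$ and insert the result into \eqref{eq:joint} and \eqref{eq:sup}.
\end{proof}

In dimension one, the product rule turns \eqref{eq:all} with $a=1$ and $a=2$ into the expansions in Theorems 4.3 and 4.4 of \citet{Wang}.
That paper leaves open the case of a state-independent $\tu$ with $\tu_t(t,x)=0$.
The next result covers every finite order of vanishing.

\begin{corollary}
Suppose that Assumption \ref{ass} and the smoothness in Theorem \ref{thm:all} hold, that $d'=1$, and that $\tu$ is independent of the state near $(t,x)$.
Let $j<\infty$ and $i\le\infty$ be the least indices for which $P:=\partial_s^jp(t,x)$ and $Q:=\cD^iq(t,x)$ are non-zero.
Then the following hold at $(t,x)$.
\begin{itemize}
\item If $i>j$, then $\tu$ is locally uniformly strong.
\item If $i<j$, then $\tu$ is not locally uniformly strong, and it is strong if and only if $PQ>0$.
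\item If $i=j$, then $\tu$ is strong if $|P+Q|>|Q|$, and locally uniformly strong if $|P+Q|>(1+\frac1j)|Q|$.
The corresponding non-strict inequalities are necessary.
\end{itemize}
\end{corollary}

\begin{proof}
Take $a=2j$.
We have $p(t+r)\sim Pr^j/j!$ and $\bar q(t+r)\sim Qr^i/i!$, with $\bar q(t+r)=O(r^\infty)$ if $i=\infty$.
If $i<j$, then $\Gamma_\eps\sim-cPQ\eps^{i+j}$ and $|N_\eps|^2\sim c'\eps^{2i}$ with $c,c'>0$.
Thus $I$ is infinite with the sign of $-PQ$, and $I^*=1$.
If $i=j$, then
\begin{equation*}
\frac{(j!)^2\,\Gamma_\eps}{\eps^{2j}}\to\frac{Q^2-(P+Q)^2}{2j+1},\qquad
\frac{(j!)^2|N_\eps|^2}{\eps^{2j}}\to\frac{(P+Q)^2}{(j+1)^2}.
\end{equation*}
The sum of these limits has the sign of $(j+1)^2Q^2-j^2(P+Q)^2$.
If $i>j$, the same limits hold with $Q$ replaced by zero.
\end{proof}

Definition \ref{def} concerns only almost every point.
This leads to simple conditions, in which the terms with $\tu_{xx}$ in \citet[Theorem 4.4]{Wang} no longer appear.

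\begin{theorem}\label{thm:ae}
Suppose that $\tu\in C^3$, and that at every $(t,x)\in[0,T)\times\R^d$ Assumption \ref{ass} holds and the associated $q$ is $C^{1,2}$ near $(t,x)$.
Suppose that $X_t^{0,X_0,\tu}$ has a density for a.e.\ $t$.
With all derivatives evaluated at $(t,x)$, define
\begin{align*}
&\Theta=\Theta^*:=|q_y\sigma_0|^2-|(p_y+q_y)\sigma_0|^2&&\text{if }\tu_x(t,x)\ne0,\\
&\Theta:=|\cD q|^2-|p_s+\cD q|^2,\qquad\Theta^*:=4|\cD q|^2-|p_s+\cD q|^2&&\text{if }\tu_x(t,x)=0.
\end{align*}
Then $\tu$ is a CSES if $\Theta<0$ along $\tu$, and only if $\Theta\le0$ along $\tu$.
It is a locally uniform CSES if $\Theta^*<0$ along $\tu$, and only if $\Theta^*\le0$ along $\tu$.
\end{theorem}

\begin{proof}
If $\tu_x(t,x)\ne0$, take $a=1$.
Lemma \ref{lem:avg}(i) gives $\Gamma_\eps=\frac12\Theta\eps+o(\eps)$ and $N_\eps=o(\sqrt\eps)$.
Hence $I=I^*=\Theta/2$.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set.
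Apply this twice to the entries of $\tu_x$.
At almost every point of $\{\tu_x=0\}$, all derivatives of $\tu_x$ up to order two then vanish.
By the density assumption, the exceptional points are avoided along $\tu$.
At the other points, \eqref{eq:order} holds with $a=2$, and
\begin{equation*}
p(s,y)=(s-t)\,p_s(t,x)+o(r^3),\qquad q(s,y)=O(r)\qquad\text{on }\cQ_r.
\end{equation*}
By Lemma \ref{lem:avg}(i), the remainder $o(r^3)$ contributes $o(\eps^2)$ to $\Gamma_\eps=-[2p\cdot q+|p|^2]_\eps$.
By Lemma \ref{lem:avg}(ii), $\bar q(t+r)=r\,\cD q+o(r)$.
Therefore
\begin{equation*}
\Gamma_\eps=\tfrac13\Theta\eps^2+o(\eps^2),\qquad N_\eps=\tfrac12(p_s+\cD q)\eps+o(\eps),\qquad
\Gamma_\eps+|N_\eps|^2=\tfrac1{12}\Theta^*\eps^2+o(\eps^2).
\end{equation*}
Theorem \ref{thm:main} completes the proof.
\end{proof}

\section{The case with linear controlled equations}\label{sec:lin}

We turn to the scalar problem \eqref{eq:linear}.
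Let $A,C$ be continuous and $B,D,F\in C^1$, with $D>0$ and $B\ne0$ a.e.
Let $\varphi(t,v):=\psi(t,v,0,3v^2,\ldots)$ be the value of $\psi$ at the central moments of a normal law with variance $v$.
Assume that $\varphi\in C^2([0,T]\times[0,\infty))$.
Suppose that a square-integrable $\beta$ satisfies, on $[0,T)$,
\begin{equation}\label{eq:beta}
\frac{B_t}{D_t}=k_t\beta_t,\qquad k_t:=-2\varphi_v(t,v_t)>0,\qquad v_t:=\int_t^T\beta_s^2\,ds.
\end{equation}
Then $k$ and $\beta$ are continuous, and hence $C^1$.
We study the CNEC of \citet{WLBYW}, recalled in \citet[Example 3.3]{Wang}:
\begin{equation*}
\tu_t=\rho_t-\frac{F_t}{D_t},\qquad \rho_t:=\frac{\beta_t}{D_t}e^{-\int_t^TA_sds}.
\end{equation*}
Where $B\ne0$, define
\begin{equation*}
\ell:=\frac{k'}k,\qquad \Lambda^0:=A-\Big(\ln\frac{D^2}{|B|}\Big)',\qquad \Lambda:=\Lambda^0-\frac1\rho\Big(\frac FD\Big)'.
\end{equation*}
The sufficient condition for a CSES in \citet[Section 5]{Wang} reads $|\Lambda|>|\ell|$ a.e.

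Fix $t<T$ with $B_t\ne0$.
We now measure the deviation by $\omega_s:=(\zeta-\tu_s)/\rho_s$ and $\delta:=\omega_t$.
Since $\rho'/\rho=\Lambda^0-\ell$ and $\tu'/\rho=\Lambda-\ell$,
\begin{equation}\label{eq:omega}
\omega'=\ell-\Lambda+(\ell-\Lambda^0)\omega.
\end{equation}
As noted at the end of \citet[Section 5]{Wang}, the terminal state remains normal after the deviation.
For small $\eps$, its mean increases by $M$ and its variance by $V$, where
\begin{equation}\label{eq:gain}
M=\int_t^{t+\eps}k\beta^2\omega\,ds,\qquad V=\int_t^{t+\eps}\beta^2(2\omega+\omega^2)\,ds,\qquad
\Delta=M+\varphi(t,v_t+V)-\varphi(t,v_t).
\end{equation}
The gain does not depend on $x$.

\begin{theorem}\label{thm:lin}
Let $t<T$ and $B_t\ne0$.
Then $\tu$ is locally uniformly strong at $t$ if $|\Lambda_t|>2|\ell_t|$, and only if $|\Lambda_t|\ge2|\ell_t|$.
It is uniformly strong at $t$ if and only if it is locally uniformly strong at $t$ and, for some $c>0$,
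\begin{equation}\label{eq:global}
\varphi(t,v_t+y)-\varphi(t,v_t)\le-c\min\{y,\sqrt y\},\qquad\forall y\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Uniformly for bounded $\delta$ and $0\le r\le\eps$, \eqref{eq:omega} gives $\omega_{t+r}=\delta+(\ell_t-\Lambda_t)r+o(|\delta|+\eps)$ as $\eps\downarrow0$.
Also, $V=O(\eps|\delta|+\eps^2)$.
Hence
\begin{align}
\Delta&=\int_t^{t+\eps}\beta_s^2\Big((k_s-k_t)\omega_s-\frac{k_t}2\omega_s^2\Big)ds+O(V^2)\notag\\
&=\frac{k_t\beta_t^2}2\bigg(\frac{\eps^3}{12}(4\ell_t^2-\Lambda_t^2)-\eps\Big(\delta-\frac{\Lambda_t\eps}2\Big)^2\bigg)+o(\eps^3+\eps\delta^2).\label{eq:cubic}
\end{align}
If $|\Lambda_t|>2|\ell_t|$, the main term is $\eps$ times a negative definite form in $(\eps,\delta)$.
If $|\Lambda_t|<2|\ell_t|$, the choice $\delta=\Lambda_t\eps/2$ is profitable.

For $|\delta|\ge8$ and small $\eps$, we have $\omega_s/\delta\in[\frac12,2]$ on $[t,t+\eps]$.
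Thus $M$ has the sign of $\delta$, and
\begin{equation*}
V\asymp\eps\delta^2,\qquad |M|\asymp\eps|\delta|\asymp V/|\delta|\asymp\sqrt{\eps V},
\end{equation*}
with positive constants independent of $(\eps,\delta)$.
For all large $|\delta|$ and all small $\eps$, this gives $|M|\le c\min\{V,\sqrt V\}$.
So \eqref{eq:global} extends local uniformity to all $\zeta$.

Conversely, suppose that $\tu$ is uniformly strong at $t$.
Since $k_t>0$, \eqref{eq:global} holds on some interval $[0,y_0]$.
Fix $\eps$ so small that no deviation is profitable and $V\le y_0$ at $\delta=8$.
As $\delta$ runs through $[8,\infty)$, $V$ covers $[y_0,\infty)$.
For these $\delta$, $\varphi(t,v_t+V)-\varphi(t,v_t)\le-M\le-c'\sqrt{\eps V}$ with $c'>0$.
This proves \eqref{eq:global}.
\end{proof}

\begin{example}
Let $\psi=-\frac\gamma2z_2+\frac{\gamma_3}6z_3-\frac\kappa{24}z_4$ with $\gamma,\kappa>0$, and let $A,B,D,F$ be constant.
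Then $k_t=\gamma+\frac\kappa2v_t$ decreases strictly to $\gamma$ as $t\uparrow T$.
Moreover, $\Lambda=A$, $|\ell_t|=\kappa B^2/(2D^2k_t^3)$, and \eqref{eq:global} holds.
By Theorem \ref{thm:lin}, and by \eqref{eq:cubic} with $\delta=0$,
\begin{equation*}
\tu\text{ is a uniform CSES}\iff|A|\ge\frac{\kappa B^2}{\gamma^3D^2},\qquad
\tu\text{ is a CSES}\iff|A|\ge\frac{\kappa B^2}{2\gamma^3D^2}.
\end{equation*}
The second threshold also follows from \citet[Section 5]{Wang}.
The two notions differ on an open set of parameters.
\end{example}

We next settle the equality cases when $\psi$ does not depend on $t$.
Put $K:=-2\varphi'$, so that $k_t=K(v_t)$ and $\ell_t=-\beta_t^2K'(v_t)/K(v_t)$.
Where $\ell_t\ne0$, define, with the functions of $v$ evaluated at $v_t$,
\begin{equation*}
g:=\Big(\frac K{K'}\Big)',\qquad \dot g:=\frac K{K'}\,g',\qquad
\Pi:=\begin{cases}9g+21,&\Lambda\ell>0,\\ 2g^2+31g+57-2\dot g,&\Lambda\ell\le0.\end{cases}
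\end{equation*}
We write $(c_1,c_2,c_3)\preceq0$ if all entries vanish or the first non-zero entry is negative.

\begin{theorem}\label{thm:five}
Suppose that $\psi$ is independent of $t$, that $\varphi$ is real-analytic on $(0,\infty)$, and that $A,B,D,F$ are real-analytic on an open subset of $(0,T)$ of full measure.
\begin{enumerate}
\item[(i)] $\tu$ is a CSES if and only if, for a.e.\ $t$ with $\ell_t\ne0$ and $\Lambda_t\ne\ell_t$,
\begin{equation}\label{eq:lex1}
\big(\ell^2-\Lambda^2,\ \ 4\ell+\Lambda^0,\ \ g+2\big)\preceq0.
\end{equation}
\item[(ii)] Let $\psi$ be a polynomial.
Then $\tu$ is a locally uniform CSES if and only if, for a.e.\ $t$ with $\ell_t\ne0$,
\begin{equation}\label{eq:lex2}
\big(4\ell^2-\Lambda^2,\ \ (g+9)\ell-\Lambda\Lambda^0/\ell,\ \ \Pi\big)\preceq0.
\end{equation}
It is a uniform CSES if and only if, in addition, for a.e.\ $t$ one has $\varphi(v)<\varphi(v_t)$ for all $v>v_t$.
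\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.}
The function $v$ is positive and strictly decreasing on $[0,T)$, and solves $v'=-B^2/(D^2K(v)^2)$.
So it is analytic wherever the coefficients are.
Discard a null set of dates.
We may then assume that $B_t\ne0$, that the data are analytic near $t$, and that each of the following functions is either non-zero at $t$ or identically zero near $t$:
$\ell$, $\Lambda\pm\ell$, $\Lambda\pm2\ell$, and, if $\ell_t\ne0$, the functions $4\ell+\Lambda^0$, $g+2$ and $(g+9)\ell-\Lambda\Lambda^0/\ell$.
Below, $\equiv$ means equality near $t$.

If $\ell\equiv0$, then $K$ is constant near $v_t$.
Thus $\Delta=-\frac{k_t}2\int_t^{t+\eps}\beta^2\omega^2ds\le0$ for bounded $\delta$ and small $\eps$.
If $\Lambda\equiv\ell$, then $\tu$ is locally constant, and so it is strong at $t$.
If the first entry of \eqref{eq:lex1} or \eqref{eq:lex2} is non-zero, \eqref{eq:cubic} decides the respective property.
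It remains to treat $\ell_t\ne0$, with $\Lambda\equiv-\ell$ in (i) and $\Lambda\equiv\pm2\ell$ in (ii).

Let $\alpha:=\ell_t/\beta_t^2$ and use $\tau:=\alpha(v_t-v_s)$ as the time variable.
Set
\begin{equation*}
z(\tau):=\frac{K(v_t-\tau/\alpha)}{K(v_t)}=1+\tau+\frac{1-g(v_t)}2\tau^2+O(\tau^3),\qquad
\hat V:=\alpha V,\qquad\hat\Delta:=\frac{\alpha\Delta}{k_t}.
\end{equation*}
With $\tau$ taken at $s=t+\eps$, \eqref{eq:gain} becomes
\begin{equation}\label{eq:hat}
\hat\Delta=\int_0^\tau z\omega-\frac12\int_{-\hat V}^0z,\qquad \hat V=\int_0^\tau(2\omega+\omega^2).
\end{equation}
Differentiation gives the factorization
\begin{equation}\label{eq:factor}
\partial_\tau\hat\Delta=\omega\,\Xi,\qquad \Xi:=z(\tau)-z(-\hat V)\Big(1+\frac\omega2\Big).
\end{equation}
Both $\alpha$ and $\tau$ have the sign of $\ell_t$.
So a leading term $c\tau^4$ of $\hat\Delta$ gives $\Delta$ the sign of $c\ell_t$, and a leading term $c\tau^5$ gives it the sign of $c$.
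We also use the variable $y:=\ln z$ and denote $y$-derivatives by a dot, which agrees with the definition of $\dot g$.
Since $dy/ds=\ell$, \eqref{eq:omega} and the definition of $g$ give
\begin{equation}\label{eq:y}
\dot\omega=\mu\omega+1-\frac\Lambda\ell,\qquad \mu:=1-\frac{\Lambda^0}\ell,\qquad \dot\tau=\exp\int_0^yg.
\end{equation}
In the coefficients of Taylor expansions, $\mu$, $g$ and their derivatives are evaluated at $t$.

\emph{Step 2: proof of (i).}
By \eqref{eq:cubic}, only $\delta=0$ matters.
Here $\dot\omega=\mu\omega+2$.
With $\eta:=z-1$, we obtain $\omega=2\eta+(\mu-1)\eta^2+O(\tau^3)$ and $\hat V=2\tau^2+O(\tau^3)$.
Hence
\begin{equation*}
\Xi=\tfrac12(5-\mu)\tau^2+O(\tau^3),\qquad\hat\Delta=\tfrac14(5-\mu)\tau^4+O(\tau^5).
\end{equation*}
Since $(5-\mu)\ell=4\ell+\Lambda^0$, the second entry of \eqref{eq:lex1} decides if it is non-zero.

Otherwise $\mu\equiv5$, so $\omega=\frac25(z^5-1)=2\eta+4\eta^2+4\eta^3+O(\tau^4)$.
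Then
\begin{equation*}
\eta-\frac\omega2=-2\tau^2-(4-2g)\tau^3+O(\tau^4),\qquad
\hat V=2\tau^2+\frac{14-2g}3\tau^3+O(\tau^4).
\end{equation*}
It follows that
\begin{equation*}
\Xi=\eta-\frac\omega2+(1+\tau)\hat V+O(\tau^4)=\frac43(g+2)\tau^3+O(\tau^4),\qquad
\hat\Delta=\frac8{15}(g+2)\tau^5+O(\tau^6).
\end{equation*}
So the third entry decides if it is non-zero.

Finally, let $g\equiv-2$ as well.
Then $z(\tau)=(1-2\tau)^{-1/2}$ on both sides of zero, and $d\tau=z^{-3}dz$.
As $1+\omega=(3+2z^5)/5$,
\begin{equation*}
1+2\hat V=1+\frac2{25}\int_1^z\big(4r^7+12r^2-16r^{-3}\big)dr=\Big(\frac{4+z^5}{5z}\Big)^2.
\end{equation*}
Thus $z(-\hat V)=5z/(4+z^5)$, while $1+\omega/2=(4+z^5)/5$.
Hence $\Xi$ vanishes identically.
The gain at $\delta=0$ is zero for all small $\eps$, and $\tu$ is strong at $t$.

\emph{Step 3: the best deviation in (ii).}
Let $\Lambda\equiv2\iota\ell$ with $\iota=\pm1$, so that $\dot\omega=\mu\omega+1-2\iota$.
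Let $L$ be the value of $y$ at $t+\eps$.
Then $L\sim\tau$, and $\hat\Delta$ is analytic in $(L,\delta)$ near the origin.
The equation
\begin{equation}\label{eq:curve}
\omega(L)=(1-\iota)\big(e^L/z(-\hat V)-1\big)
\end{equation}
reads $\delta=0$ at $L=0$.
By the implicit function theorem, it defines an analytic curve $\delta(L)=\iota L+O(L^2)$.
On this curve one factor in \eqref{eq:factor} vanishes.
Therefore $\frac d{dL}\hat\Delta(L,\delta(L))=S(L)\delta'(L)$, where, by \eqref{eq:hat} and \eqref{eq:y},
\begin{equation}\label{eq:S}
S(L):=\partial_\delta\hat\Delta(L,\delta(L))=\int_0^Le^{\int_0^y\xi}\big(e^y-z(-\hat V)(1+\omega(y))\big)dy,\qquad\xi:=\mu+g.
\end{equation}
Near the origin, $\partial_\delta^2\hat\Delta=-L(1+o(1))$, so $\partial^2_\delta\Delta\le-c|L|$ with $c>0$.
The maximum of $\Delta$ over a small fixed interval around $\delta=0$ thus exceeds its value on the curve by $O(S^2/|L|)$.
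By \eqref{eq:cubic}, all other bounded $\delta$ are unprofitable.
If $S=S_jL^j+O(L^{j+1})$ with $j\ge3$, then $2j-1\ge j+2$, and this maximum equals
\begin{equation}\label{eq:max}
\frac{k_t}\alpha\,\frac{\iota S_j}{j+1}\,L^{j+1}+O(L^{j+2}).
\end{equation}

\emph{Step 4: expansion of $S$.}
Along the curve, write $\omega(Lr)=L\omega_1(r)+L^2\omega_2(r)+L^3\omega_3(r)+O(L^4)$ for $r\in[0,1]$.
Integrals without limits are over $[0,1]$.
We have $\omega_1=\iota+(1-2\iota)r$ and $\int\omega_1=\frac12$.
Hence
\begin{equation*}
\hat V=L^2+V_3L^3+O(L^4),\qquad V_3=\int(2\omega_2+\omega_1^2+2gr\omega_1),\qquad z(-\hat V)=1-\hat V+O(L^4).
\end{equation*}
Integrating the equation for $\omega$ backward from \eqref{eq:curve} gives
\begin{equation*}
\omega_2(r)=\frac32(1-\iota)-\mu\int_r^1\omega_1,\qquad
\omega_3(r)=(1-\iota)\Big(\frac76+V_3\Big)-\int_r^1\big(\mu\omega_2(r')+\dot\mu\,r'\omega_1(r')\big)dr'.
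\end{equation*}
At $y=Lr$, the two factors of the integrand in \eqref{eq:S} are
\begin{gather*}
1+\xi rL+\tfrac12(\xi^2+\dot\xi)r^2L^2+O(L^3),\\
\iota(2r-1)L+\big(\tfrac12r^2+1-\omega_2\big)L^2+\big(\tfrac16r^3+V_3+\omega_1-\omega_3\big)L^3+O(L^4).
\end{gather*}
Thus $S=S_3L^3+S_4L^4+O(L^5)$, where
\begin{equation*}
S_3=\frac76-\int\omega_2+\frac{\iota\xi}6,\qquad
S_4=\frac{13}{24}+V_3-\int\omega_3+\xi\Big(\frac58-\int r\omega_2\Big)+\frac{\iota(\xi^2+\dot\xi)}{12}.
\end{equation*}
The quantities involved are as follows:
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
&\iota=1&\iota=-1\\\hline
\omega_2&-\frac\mu2(1-r)^2&3-\frac\mu2(1+2r-3r^2)\\
\int\omega_2&-\frac16\mu&3-\frac12\mu\\
\int r\omega_2&-\frac1{24}\mu&\frac32-\frac5{24}\mu\\
V_3&\frac13(1-\mu+g)&7-\mu+g\\
\int\omega_3&\frac1{24}\mu^2-\frac1{12}\dot\mu&\frac73+2V_3-\frac32\mu+\frac5{24}\mu^2-\frac5{12}\dot\mu\\
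6\iota S_3&g+2\mu+7&g-2\mu+11
\end{array}
\end{equation*}
In both cases $6\iota S_3=g+9-\Lambda\Lambda^0/\ell^2$.
By \eqref{eq:max}, the second entry of \eqref{eq:lex2} decides if it is non-zero.
Otherwise $g\equiv-2\mu-7$ for $\iota=1$, and $g\equiv2\mu-11$ for $\iota=-1$.
Substituting these identities and their derivatives gives
\begin{equation*}
24\iota S_4=-18\mu-42\quad(\iota=1),\qquad 24\iota S_4=8\mu^2-26\mu-42-4\dot\mu\quad(\iota=-1).
\end{equation*}
In both cases $24\iota S_4=\Pi$.
So the third entry decides if it is non-zero.

\emph{Step 5: conclusion of (ii).}
Since $\ell_t\ne0$, $K$ is a polynomial of some degree $N\ge1$.
Then $g$ and $\dot g$ are rational in $v$, with $g\to1/N$ and $\dot g\to0$ as $v\to\infty$.
Both expressions defining $\Pi$ have positive limits, and hence finitely many zeros.
Thus $\Pi=0$ at only finitely many dates, and these can be discarded.
Finally, a non-constant polynomial that is bounded above on a half-line tends to $-\infty$ at least linearly along it.
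Since $\varphi'(v_t)<0$, \eqref{eq:global} is therefore equivalent to $\varphi(v)<\varphi(v_t)$ for all $v>v_t$.
Theorem \ref{thm:lin} gives the last assertion.
\end{proof}

Our last example shows that the fifth order is needed in Theorem \ref{thm:five}(i), and that the restriction on $\psi$ matters.

\begin{example}\label{ex:tie}
Let $g\ne0$ be a constant, $K(v)=(1+v)^{1/g}$, $n=2$ and $\psi(z_2)=-\frac12\int_0^{z_2}K$ for $z_2\ge0$.
Choose
\begin{equation*}
A=C=0,\qquad B_t=K(T-t)^6,\qquad D_t=K(T-t)^5,\qquad F=\tfrac35.
\end{equation*}
Then $\beta\equiv1$ solves \eqref{eq:beta}, with $\ell\ne0$, $\Lambda^0=-4\ell$ and $\Lambda=-\ell$.
So $\Delta(\eps,\tu_t)=O(\eps^5)$ at every $t\in(0,T)$, for every $g$.
Nevertheless, $\tu$ is a CSES if and only if $g\le-2$.

Now take $g=-2$, and replace $\psi$ by $\psi(z_2)+\chi(z_2-T+t)$, where $\chi$ is smooth and $\chi(0)=\chi'(0)=0$.
The same $\beta$ solves \eqref{eq:beta}, so the CNEC is unchanged.
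By \eqref{eq:gain}, every gain increases by $\chi(V)$.
Step 2 above then gives, for small $\eps$,
\begin{equation*}
\Delta(\eps,\tu_t)=\chi(V),\qquad V\sim\frac{\eps^2}{1+T-t}.
\end{equation*}
For $\chi(y)=\pm y^j$ with $j\ge2$, the first non-zero order is $2j$ at every $t\in(0,T)$.
For $\chi(y)=\pm e^{-1/y^2}$, the gains of the two problems differ by $O(\eps^\infty)$, uniformly for bounded $\zeta$.
Yet $\tu$ is a CSES for the minus sign, and is strong at no $t\in(0,T)$ for the plus sign.
\end{example}

\section{Concluding remarks}\label{sec:end}

Under Assumption \ref{ass} and \eqref{eq:order}, the two averages $\Gamma_\eps$ and $N_\eps$ decide both the strong property and its uniformity over bounded deviations, except when $I=0$ or $I^*=0$, respectively.
For the linear problem with analytic data and a time-independent penalty, the characterization of a CSES is complete.
For polynomial penalties, so is that of a uniform CSES.
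We have not treated uniformity over unbounded deviations for nonlinear dynamics.
Theorem \ref{thm:lin} shows that it requires a global condition on the objective function.

\end{document}
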